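\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{xspace}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\J{\ensuremath{\mathsf{J}}\xspace}
\newcommand\PJ{\ensuremath{\mathsf{PJ}}\xspace}
\newcommand\PPJ{\ensuremath{\mathsf{PPJ}}\xspace}
\newcommand\LPPTwo{\ensuremath{\mathsf{LPP_2}}\xspace}
\newcommand\CS{\ensuremath{\mathsf{CS}}\xspace}
\newcommand\JCS{\ensuremath{\mathsf{J_{CS}}}\xspace}
\newcommand\PJCS{\ensuremath{\mathsf{PJ_{CS}}}\xspace}
\newcommand\LJ{\ensuremath{\mathcal{L}_{\mathsf{J}}}\xspace}
\newcommand\LP{\ensuremath{\mathcal{L}_{\mathsf{P}}}\xspace}
\newcommand\NEE{\ensuremath{\mathit{N2EXPTIME}}\xspace}
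\newcommand\coNEE{\ensuremath{\mathit{coN2EXPTIME}}\xspace}
\newcommand\ax[1]{\ensuremath{(\mathsf{#1})}}
\newcommand\fin{\vdash_{\mathsf{fin}}}
\newcommand\net{\mathcal{N}}
\newcommand\dual{^{\mathsf{d}}}
\newcommand\up{{\uparrow}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\nd[1]{\langle #1\rangle}
\DeclareMathOperator{\cmp}{cmp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Thin}{thin}
\DeclareMathOperator{\Thick}{thick}
\DeclareMathOperator{\code}{code}

\title{The Complexity of Finite Derivability in
Non-Iterated Probabilistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The deductive system of the probabilistic justification logic \PJ has one
rule with infinitely many premises. For polynomial-time decidable, almost
schematic constant specifications, derivability in this system is known to
be in $\Pi^p_2$. We ask how hard it is to decide whether a formula has a
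\emph{finite} derivation. Our main result is that, for the same constant
specifications, this problem is \coNEE-complete. The lower bound holds
already for theorems of \PJ that contain no justification terms and no
probability operator other than $P_{\geq 1/3}$. It implies that shortest
finite derivations can be doubly exponentially long. We also show that
applications of the infinitary rule never have to be nested in order to
derive a theorem.
\end{abstract}

\section{Introduction}

Justification logic~\cite{Art01} records the reasons for an agent's
beliefs. Its formula $t:\alpha$ says that the term $t$ is evidence for
$\alpha$. Since evidence can be uncertain, Kokkinis, Maksimovi\'c,
Ognjanovi\'c and Studer~\cite{KMOS15} placed probability operators on top
of the basic justification logic \J. In the resulting logic \PJ the formula
$P_{\geq s}\alpha$ says that $\alpha$ has probability at least $s$.

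Logics with such operators are not compact. For this reason \PJ, like the
logic \LPPTwo~\cite{ORM09} on which it is modelled, obtains strong
completeness from an infinitary rule, called \ax{ST}. The rule says that
\begin{center}
a probability that is at least $s-\frac1k$ for every $k$ is at least $s$.
\end{center}
Kokkinis~\cite{Kok16} proved that, under the usual assumptions on the
constant specification, derivability in \PJ is $\Pi^p_2$-complete. He later
extended the analysis to other base logics and to iterated
operators~\cite{Kok18}. His algorithms search for a small countermodel. If
there is none, completeness guarantees a derivation, but this derivation
may be an infinite object. So it is natural to ask:
\begin{center}
which theorems of \PJ have a derivation that can be written down,\\
and how hard is it to recognize them?
\end{center}

Earlier work obtains finite proofs by working in a different system. Fagin,
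Halpern and Megiddo~\cite{FHM90} admit linear combinations of probabilities
in the language. Heifetz and Mongin~\cite{HM01} keep the threshold
operators of Aumann~\cite{Aum99} and use a cancellation rule.
Zhou~\cite{Zho09} works with a rule like \ax{ST} and shows, by
Fourier--Motzkin elimination, that it can be replaced by a finitary one. It
is not surprising that some such principle is needed: the weakness of
additivity axioms for two events at a time has been familiar since Kraft,
Pratt and Seidenberg~\cite{KPS59}. However, we know of no earlier
determination of the complexity of the system that remains when \ax{ST} is
simply dropped, either for \PJ or for \LPPTwo.

In this paper we show that finite derivability in \PJ is \coNEE-complete
for every polynomial-time decidable, almost schematic constant
specification. Here \NEE is nondeterministic time $2^{2^{n^{O(1)}}}$. The
lower bound holds for every constant specification, even if the input is
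promised to be a theorem. Thus recognizing the theorems with a finite
derivation is provably harder than recognizing all theorems. The gap is
caused by a single layer of applications of \ax{ST}, since we also show
that the rule never has to be nested to derive a theorem.

Our main tool is a semantics for finite derivability in which every event
of rational probability carries an infinitesimal sign. Adding a set of
worlds of probability zero to an event can change its sign. A formula can
describe exponentially many such worlds, and we use their doubly
exponentially many subsets as the positions of a tiling.

The paper has the following structure. Section~\ref{sec:logics} recalls \J
and \PJ. Section~\ref{sec:signed} introduces signed models and proves that
they characterize finite derivability. Section~\ref{sec:networks} develops
the combinatorics for the lower bound. Section~\ref{sec:compl} contains the
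two complexity bounds, and section~\ref{sec:concl} some closing remarks.

\section{The logics \J and \PJ}
\label{sec:logics}

We follow the definitions of~\cite{KMOS15,Kok16}. Terms and formulas of the
language \LJ are given by
\[
t ::= c \mid x \mid (t\cdot t) \mid (t+t) \mid {!t}
\qquad\qquad
\alpha ::= p \mid \lnot\alpha \mid \alpha\land\alpha \mid t:\alpha
\]
where $c$, $x$ and $p$ range over constants, variables and atomic
propositions. We write $\alpha\lor\beta$ for
$\lnot(\lnot\alpha\land\lnot\beta)$ and $\bot$ for $p\land\lnot p$. The
other connectives are the usual abbreviations. The axioms of \J are the
instances of finitely many schemes for classical logic and of
\[
u:(\alpha\to\beta)\to(v:\alpha\to u\cdot v:\beta),
\qquad
(u:\alpha\lor v:\alpha)\to u+v:\alpha .
\]

A \emph{constant specification} \CS is a set of pairs $(c,\alpha)$, where
$c$ is a constant and $\alpha$ is an axiom. It is \emph{schematic} if each
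constant is paired with exactly the instances of some set of axiom schemes.
It is \emph{almost schematic} if it is the union of a schematic and a
finite constant specification. As in~\cite{Kok16}, a \emph{decidable} \CS
is one that is decidable in polynomial time. The system \JCS consists of
the axioms, modus ponens, and the formulas $c:\alpha$, ${!c}:c:\alpha$,
${!!c}:{!c}:c:\alpha,\ldots$ for $(c,\alpha)\in\CS$.

A \emph{\JCS-evaluation} $*$ assigns a truth value to each atomic
proposition and a set $t^*\subseteq\LJ$ to each term, in such a way that:
\begin{itemize}[noitemsep]
\item $\alpha\to\beta\in u^*$ and $\alpha\in v^*$ imply
$\beta\in(u\cdot v)^*$;
\item $u^*\cup v^*\subseteq(u+v)^*$;
\item $\alpha\in c^*$, $c:\alpha\in(!c)^*$, and so on, for all
$(c,\alpha)\in\CS$.
\end{itemize}
We put $*\Vdash t:\alpha$ iff $\alpha\in t^*$, and treat the connectives
classically. The theorems of \JCS are exactly the formulas that hold under
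all \JCS-evaluations~\cite{Art12,KS12}. Every truth assignment extends to a
\JCS-evaluation: let $t^*=\LJ$ for all $t$.

The formulas of the language \LP are given by
\[
A ::= P_{\geq s}\alpha \mid \lnot A \mid A\land A
\qquad (s\in\mathbb{Q}\cap[0,1],\ \alpha\in\LJ).
\]
We write $P_{<s}\alpha$ for $\lnot P_{\geq s}\alpha$, $P_{\leq s}\alpha$
for $P_{\geq 1-s}\lnot\alpha$, and $P_{>s}\alpha$ for
$\lnot P_{\leq s}\alpha$. The \emph{length} of a formula is its total
number of symbols, with numbers written in binary. The system \PJCS is
shown in Figure~\ref{fig:PJ}. We only consider derivations without
hypotheses.

\begin{figure}[ht]
\centering
\renewcommand*{\arraystretch}{1.25}
\begin{tabular}{|c l|}
\hline
\ax{P} & axiom schemes for classical logic in the language \LP\\
\ax{PI} & $P_{\geq 0}\alpha$\\
\ax{WE} & $P_{\leq r}\alpha\to P_{<s}\alpha$, where $s>r$\\
\ax{LE} & $P_{<s}\alpha\to P_{\leq s}\alpha$\\
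\ax{DIS} & $P_{\geq r}\alpha\land P_{\geq s}\beta\land
P_{\geq 1}\lnot(\alpha\land\beta)\to
P_{\geq\min(1,r+s)}(\alpha\lor\beta)$\\
\ax{UN} & $P_{\leq r}\alpha\land P_{<s}\beta\to
P_{<r+s}(\alpha\lor\beta)$, where $r+s\leq 1$\\
\hline
\ax{MP} & from $A$ and $A\to B$ infer $B$\\
\ax{CE} & from a \JCS-derivation of $\alpha$ infer $P_{\geq 1}\alpha$\\
\ax{ST} & from $A\to P_{\geq s-\frac1k}\alpha$ for all integers
$k\geq\frac1s$, where $s>0$,\\
& infer $A\to P_{\geq s}\alpha$\\
\hline
\end{tabular}
\caption{\label{fig:PJ}System \PJCS}
\end{figure}

A \emph{model} consists of a set $W$ of worlds, a \JCS-evaluation $*_w$ for
each $w\in W$, and a finitely additive probability measure $\mu$. The
measure is defined on an algebra that contains all the sets
$[\alpha]=\{w\mid *_w\Vdash\alpha\}$. The model satisfies
$P_{\geq s}\alpha$ iff $\mu([\alpha])\geq s$.

\begin{theorem}[Completeness of \PJ~\cite{KMOS15}]
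\label{thm:PJcompl}
For every \CS, a formula of \LP is derivable in \PJCS iff it holds in all
models.
\end{theorem}

Consider the subformulas of $A$ that have the form $p$ or $t:\alpha$. An
\emph{atom} of $A$ is a conjunction that contains each of them once, either
negated or not.

\begin{theorem}[Kuznets~\cite{Kuz00,Kuz08}, as stated in~\cite{Kok16}]
\label{thm:atoms}
For a decidable almost schematic \CS, the problem whether a given atom
holds under some \JCS-evaluation is in $\mathit{coNP}$.
\end{theorem}

Every application of \ax{ST} has infinitely many premises, and the other
rules are finitary. This explains the next definition.

\begin{definition}[Finite Derivability]
We call $A$ \emph{finitely derivable}, and write $\fin A$, if $A$ has a
\PJCS-derivation that does not use \ax{ST}. The \emph{finite derivability
problem} for \PJCS asks whether $\fin A$ for a given $A\in\LP$.
\end{definition}

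\section{Signed Model Property}
\label{sec:signed}

In this section \CS is arbitrary. Throughout the paper, a \emph{partition}
of a set is an ordered triple of pairwise disjoint, possibly empty, subsets
that cover it. A triple of numbers from $\{-1,0,1\}$ is \emph{neutral} if
it is $(0,0,0)$ or contains both $1$ and $-1$.

\begin{definition}[Signed Model]
Let $W$ be a finite set of worlds, each with a \JCS-evaluation $*_w$, and
let $\mu$ be a probability measure on all subsets of $W$. Call an event
$U\subseteq W$ \emph{rational} if $\mu(U)\in\mathbb{Q}$. A \emph{signed
model} is a tuple $M=\langle W,\mu,\sigma,*\rangle$, where $\sigma$ maps
the rational events to $\{-1,0,1\}$ and:
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $\sigma(\emptyset)=0$, and $\sigma(U)\geq0$ whenever
$\mu(U)=0$;
\item\label{S2} $(\sigma(U_1),\sigma(U_2),\sigma(U_3))$ is neutral for
every partition $(U_1,U_2,U_3)$ of $W$ into rational events.
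\end{enumerate}
For $U\subseteq W$ and $s\in\mathbb{Q}$ we put
\[
\cmp(U,s)=
\begin{cases}
\sgn(\mu(U)-s) & \text{if } \mu(U)\neq s,\\
\sigma(U) & \text{if } \mu(U)=s.
\end{cases}
\]
We define $M\models P_{\geq s}\alpha$ iff $\cmp([\alpha],s)\geq0$. The
connectives are classical.
\end{definition}

One may read $\sigma(U)=1$ as saying that the probability of $U$ is
infinitesimally larger than $\mu(U)$. The signs need not come from any
additive assignment of infinitesimals.

\begin{lemma}
\label{lem:cmp}
The following hold in every signed model, for all rational numbers $r$, $s$
and $s_i$.
\begin{enumerate}[label=(\arabic*)]
\item If $(U_1,U_2,U_3)$ is a partition of $W$ and $s_1+s_2+s_3=1$, then
the triple of the values $\cmp(U_i,s_i)$ is neutral.
\item $\cmp(W\setminus U,1-s)=-\cmp(U,s)$.
\item If $U\cap V=\emptyset$ and $\cmp(U,r)\cdot\cmp(V,s)\geq0$, then
\[
\cmp(U\cup V,r+s)=\sgn\big(\cmp(U,r)+\cmp(V,s)\big).
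\]
\item If $U\subseteq V$, then $\cmp(U,s)\leq\cmp(V,s)$. Equality holds if
$\cmp(V\setminus U,0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu(U_i)=s_i$ for all $i$, then (1) is \ref{S2}. Otherwise one of the
differences $\mu(U_i)-s_i$ is positive and another is negative. For (2)
apply (1) to $(U,W\setminus U,\emptyset)$ and $(s,1-s,0)$. For (3) apply
(1) to $(U,V,W\setminus(U\cup V))$ and $(r,s,1-r-s)$, and use (2). For (4)
note that $\cmp(V\setminus U,0)\geq0$ by \ref{S1}. If this value is $1$ and
$\cmp(U,s)=-1$, there is nothing to prove. In all other cases (3) applies
to $U$ and $V\setminus U$.
\end{proof}

The next lemma is standard~\cite{ORM09}. We repeat the proof to make it
visible that \ax{ST} is not used.

\begin{lemma}
\label{lem:mono}
If $\alpha\to\beta$ is a theorem of \JCS, then
$\fin P_{\geq s}\alpha\to P_{\geq s}\beta$.
\end{lemma}

\begin{proof}
By \ax{PI}, \ax{CE} and \ax{DIS} we have
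$\fin P_{\geq s}\alpha\to P_{\geq s}(\alpha\lor\bot)$. The consequent is
the formula $P_{\leq 1-s}\gamma$ for $\gamma=\lnot\alpha\land\lnot\bot$.
Now $P_{\leq1-s}\gamma\land P_{<s}\beta\to P_{<1}(\gamma\lor\beta)$ is an
instance of \ax{UN}, while \ax{CE} gives $P_{\geq1}(\gamma\lor\beta)$.
\end{proof}

In the following proof the measure is extracted in the usual way,
see~\cite{ORM09} and \cite[Theorem~2.14]{Zho14}. The signs record the
information that the measure loses in the absence of \ax{ST}.

\begin{theorem}[Signed Model Property]
\label{thm:signed}
Let $A\in\LP$. Then $A$ has a signed model iff $\lnot A$ is not finitely
derivable. In that case we may take as worlds the satisfiable atoms of $A$,
each with any evaluation that satisfies it.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$ We show that the system without \ax{ST} is sound for
signed models. By Lemma~\ref{lem:cmp}(2), $P_{\leq s}\alpha$ holds iff
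$\cmp([\alpha],s)\leq0$, and $\cmp(W,1)=0$. This settles all axioms and
rules except \ax{DIS} and \ax{UN}. Let $V=[\beta]\setminus[\alpha]$. The
antecedent of \ax{DIS} gives $\cmp([\alpha\land\beta],0)=0$, hence
$\cmp(V,s)\geq0$ by Lemma~\ref{lem:cmp}(4). By Lemma~\ref{lem:cmp}(3) we
get $\cmp([\alpha\lor\beta],r+s)\geq0$, and in particular $r+s\leq1$. In
the same way, the antecedent of \ax{UN} gives $\cmp(V,s)=-1$ and then
$\cmp([\alpha\lor\beta],r+s)=-1$.

$(\Longleftarrow)$ Let $T\subseteq\LP$ be a maximal propositionally
consistent set that contains $A$ and all finitely derivable formulas. Let
$W$ and $*$ be as in the statement. For $U\subseteq W$ we write
$P_{\geq s}U$ for $P_{\geq s}\bigvee U$, where $\bigvee\emptyset=\bot$, and
similarly for the other operators. Every Boolean combination $\alpha$ of
\LJ-subformulas of $A$ is \JCS-equivalent to $\bigvee[\alpha]$. So, by
Lemma~\ref{lem:mono}, we may replace such a formula by the event $[\alpha]$
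under the operators. Define
\[
\mu(U)=\sup\{s\mid P_{\geq s}U\in T\}.
\]
By \ax{LE} and \ax{WE}, $T$ contains $P_{\geq s}U$ for all $s<\mu(U)$. It
contains $P_{<s}U$ and $P_{\leq s}U$ for all $s>\mu(U)$.

By \ax{CE}, $\mu(W)=1$. Let $U$ and $V$ be disjoint, and let
$P_{\geq r}U,P_{\geq s}V\in T$. Lemma~\ref{lem:mono} gives
$P_{\leq1-s}U\in T$, so $r+s\leq1$ by \ax{WE}. Then
$P_{\geq r+s}(U\cup V)\in T$ by \ax{CE} and \ax{DIS}. Hence
$\mu(U\cup V)\geq\mu(U)+\mu(V)$. If this inequality were strict, there
would be rationals $r>\mu(U)$ and $s>\mu(V)$ with $r+s<\mu(U\cup V)$,
contradicting \ax{UN}. So $\mu$ is a probability measure.

For a rational event $U$ put $\sigma(U)=-1$ if $P_{<\mu(U)}U\in T$, put
$\sigma(U)=1$ if $P_{>\mu(U)}U\in T$, and put $\sigma(U)=0$ otherwise. The
first two cases exclude each other by \ax{LE}. By the definition of
$P_{>s}$ we have $\sigma(W\setminus U)=-\sigma(U)$. Condition \ref{S1} now
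follows from \ax{PI} and \ax{CE}.

For \ref{S2}, let $(U_1,U_2,U_3)$ be a partition into rational events.
Suppose that no part has sign $-1$. Then $\sigma(U_1\cup U_2)\geq0$ by
\ax{DIS}, so $\sigma(U_3)=0$. By symmetry all three signs are $0$. Suppose
next that no part has sign $1$. If, say, $\sigma(U_2)=-1$, then
$\sigma(U_1\cup U_2)=-1$ by \ax{UN}. This gives $\sigma(U_3)=1$, a
contradiction. So again all signs are $0$.

By construction, a subformula $P_{\geq s}\alpha$ of $A$ holds in
$\langle W,\mu,\sigma,*\rangle$ iff it belongs to $T$. Hence $A$ holds in
this signed model.
\end{proof}

To construct signed models it helps to have few rational events. We write
$1_U$ for the indicator vector of $U$.

\begin{lemma}
\label{lem:generic}
Let $\mu_0$ be a probability measure on a finite set $\Omega$ that gives
every point a positive rational weight. Let $L$ be a subspace of
$\mathbb{Q}^\Omega$ that contains $1_\Omega$. Then there are probability
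measures $\mu$, arbitrarily close to $\mu_0$, such that $\mu(U)=\mu_0(U)$
if $1_U\in L$, and $\mu(U)$ is irrational otherwise.
\end{lemma}

\begin{proof}
A rational vector space is not a finite union of proper subspaces. So some
$\boldsymbol{y}\in L^\perp$ is orthogonal to none of the indicator vectors
outside $L$. Take $\mu=\mu_0+\varepsilon\boldsymbol{y}$ for a small
irrational $\varepsilon$.
\end{proof}

\begin{example}
Let $\alpha$ say that at most two of $p_1,\ldots,p_4$ are true. The formula
\[
P_{\geq1}\alpha\to\bigvee_{i=1}^4 P_{\leq1/2}\,p_i
\]
holds in all models, but it is not finitely derivable. Indeed, take as
worlds the six assignments that make exactly two of the $p_i$ true. Apply
Lemma~\ref{lem:generic} to the uniform measure and the span of the vectors
$1_{[p_i]}$. A vector in this span has the same sum on each of the three
pairs of opposite assignments. So every non-trivial rational event has
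measure $1/2$, and \ref{S2} only requires complements to have opposite
signs. Hence we may give all four events $[p_i]$ the sign $1$.
\end{example}

Although \ax{ST} is needed, one layer of it is enough.

\begin{theorem}
\label{thm:layer}
Let $A$ be a theorem of \PJCS with $m$ subformulas of the form
$P_{\geq s}\alpha$. Then $A$ has a derivation with at most $m$ applications
of \ax{ST}, all of whose premises are finitely derivable.
\end{theorem}

\begin{proof}
Let $B_i=P_{\geq s_i}\alpha_i$, for $1\leq i\leq m$, be these subformulas.
It suffices to refute every conjunction $C=\bigwedge_i\pm B_i$ that
propositionally implies $\lnot A$. Such a $C$ has no model. If it has no
signed model either, then $\fin\lnot C$.

Otherwise we claim that $C$ has a conjunct $\lnot B_i$ such that
$\mu([\alpha_i])=s_i$ in all signed models of $C$. Suppose not. Choose a
non-empty finite family of signed models of $C$ that contains, for each
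conjunct $\lnot B_i$, one with $\mu([\alpha_i])<s_i$. Forget the signs and
average the measures on the disjoint union. The result is a model of $C$,
a contradiction.

Assign $C$ to such an index $i$, and note that $s_i>0$ by \ref{S1}. For
each index that is used, let $D_i$ be the disjunction of the conjunctions
assigned to it. By Theorem~\ref{thm:signed},
$\fin D_i\to P_{\geq s_i-1/k}\alpha_i$ for all $k\geq1/s_i$. One
application of \ax{ST} gives $D_i\to B_i$, and hence $\lnot D_i$.
\end{proof}

\section{Networks}
\label{sec:networks}

Let $Z$ be a set of worlds of measure zero in a signed model, and let $U$
be a rational event. The sets $N\subseteq Z$ with $\sigma(U\cup N)\geq0$
form a family that is closed under supersets. In this section we study the
constraints that \ref{S2} imposes on such families.

Let $Z$ be any finite set. An \emph{up-set} is a family of subsets of $Z$
that is closed under supersets. For $D\subseteq Z$ and an up-set $F$ we
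define the up-sets
\[
\up D=\{N\mid D\subseteq N\},
\qquad
F\dual=\{N\mid Z\setminus N\notin F\}.
\]
A member of $F$ and a member of $F\dual$ are never disjoint. The family
$(\up D)\dual$ consists of the sets that meet $D$.

\begin{definition}[Thin, Thick and Balanced Triples]
A triple $(F_1,F_2,F_3)$ of up-sets is
\begin{itemize}[noitemsep]
\item \emph{thin} if no partition $(N_1,N_2,N_3)$ of $Z$ has $N_i\in F_i$
for all $i$;
\item \emph{thick} if no partition $(N_1,N_2,N_3)$ of $Z$ has
$N_i\notin F_i$ for all $i$;
\item \emph{balanced} if it is both thin and thick;
\item \emph{strongly thin} if it is contained, componentwise, in a balanced
triple;
\item \emph{strongly thick} if it contains, componentwise, a balanced
triple.
\end{itemize}
\end{definition}

These notions do not depend on the order of the components, and each strong
notion implies the ordinary one. Balanced triples are a three-sorted form
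of the polymorphisms from 1-in-3-SAT to not-all-equal-SAT, which are
studied in promise constraint satisfaction~\cite{BG18}.

\begin{lemma}
\label{lem:principal}
A thin triple $(F_1,F_2,\up D)$ is strongly thin. A thick triple
$(F_1,F_2,(\up D)\dual)$ is strongly thick.
\end{lemma}

\begin{proof}
In the first case add to $F_1$ and to $F_2$ all sets that meet $D$. The
triple stays thin, since $N_3\supseteq D$ makes $N_1$ and $N_2$ avoid $D$.
It becomes thick, since $N_3\supseteq D$ whenever $N_1$ and $N_2$ avoid
$D$.

In the second case let $G=\{N\mid N\cap D\in F_1\}$. Then $G\subseteq F_1$
and $G\dual=\{N\mid D\setminus N\notin F_1\}$. Thickness, applied to the
partition $(D\setminus N,D\cap N,Z\setminus D)$, gives
$G\dual\subseteq F_2$. The triple $(G,G\dual,(\up D)\dual)$ is thin because
of its first two components. It is also thick: if $N_3$ avoids $D$, then
$N_1\cap D=D\setminus N_2$, so $N_1\in G$ or $N_2\in G\dual$.
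\end{proof}

Let $K$ be a finite set of \emph{bits}. For $\vx\in\{0,1\}^K$ and a partial
assignment $\rho$ to $K$, we write $\vx[\rho]$ for the result of
overwriting $\vx$ with $\rho$.

\begin{definition}[Network]
A \emph{$K$-network over $Z$} is a finite set of \emph{nodes} together with
a finite set of constraints. A \emph{solution} assigns an up-set $F_v(\vx)$
to every node $v$ and every $\vx\in\{0,1\}^K$, so that all constraints
hold. The constraints have the following forms.
\begin{description}
\item[Triple constraints:] $\Thin(v_1,v_2,v_3)$ and $\Thick(v_1,v_2,v_3)$
require the triple $(F_{v_1}(\vx),F_{v_2}(\vx),F_{v_3}(\vx))$ to be thin,
respectively thick, for all $\vx$. The three nodes need not be distinct.
\item[Pins:] $D\in F_v(\vx)$ or $D\notin F_v(\vx)$, for a given
$D\subseteq Z$ and a given $\vx$.
\item[Steps:] $u[\rho]\subseteq v[\rho']$, where $\rho$ and $\rho'$ have
the same domain, requires $F_u(\vx[\rho])\subseteq F_v(\vx[\rho'])$ for all
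$\vx$.
\item[Moves] (only if $K=\emptyset$, in which case we omit $\vx$):
$(u,v,C,D,D')$, where $D,D'\subseteq C\subseteq Z$, requires
\begin{equation}
\label{eq:move}
N\cup D\in F_u\ \Longrightarrow\ N\cup D'\in F_v
\qquad\text{for all } N\subseteq Z\setminus C.
\end{equation}
\end{description}
A solution is \emph{strong} if all triple constraints hold in the strong
sense. A network is \emph{plain} if $K=\emptyset$ and it has only triple
constraints and pins.
\end{definition}

\begin{definition}[Simulation]
A network $\net'$ \emph{simulates} a network $\net$ if the following two
conditions hold. If $\net$ has a strong solution, then so does $\net'$. If
$\net'$ has a solution, then so does $\net$.
\end{definition}

Simulation is transitive. Our first construction trades each bit for nine
new points. Coding exponentially many positions in a direct product is an
idea familiar from Willard's lower bound for expressibility~\cite{Wil10}.
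Our code must in addition preserve balanced triples.

Let $\net$ be a $K$-network over $Z$ without moves. For $k\in K$ let $Q_k$
be a $3\times3$ grid of new points. Its \emph{lines} are its rows
$\ell_k(0,i)$ and its columns $\ell_k(1,i)$, for $i=1,2,3$. For a partial
assignment $\rho$ with domain $I$, let
$\code_i(\rho)=\bigcup_{k\in I}\ell_k(\rho_k,i)$. We define an
$\emptyset$-network $\widehat\net$ over
$\widehat Z=Z\cup\bigcup_{k\in K}Q_k$ as follows.
\begin{enumerate}[label=(\alph*)]
\item The nodes and the triple constraints are those of $\net$.
\item A pin $D\in F_v(\vx)$ becomes $D\cup\code_1(\vx)\in F_v$. Negative
pins are treated in the same way.
\item A step $u[\rho]\subseteq v[\rho']$ with domain $I$ becomes the move
\[
\Big(u,\,v,\,\bigcup_{k\in I}Q_k,\,\code_1(\rho),\,\code_1(\rho')\Big).
\]
\item We add the moves $(v,v,Q_k,\ell_k(b,i),\ell_k(b,i'))$ for all nodes
$v$, all $k\in K$, all $b\in\{0,1\}$ and all $i,i'\in\{1,2,3\}$.
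\end{enumerate}

\begin{lemma}[Elimination of Bits]
\label{lem:bits}
The network $\widehat\net$ simulates $\net$.
\end{lemma}

\begin{proof}
Let $(G_v)$ be a solution of $\widehat\net$, and put
\[
F_v(\vx)=\{N\subseteq Z\mid N\cup\code_1(\vx)\in G_v\}.
\]
The pins and steps of $\net$ hold by (b) and (c). By (d), applied to one
grid at a time, we may replace $\code_1$ by $\code_2$ or $\code_3$ in this
definition. If $(N_1,N_2,N_3)$ is a partition of $Z$, then the sets
$N_i\cup\code_i(\vx)$ form a partition of $\widehat Z$. So the triple
constraints of $\net$ hold too.

For the other direction, call three points of a grid a \emph{transversal}
if they lie in distinct rows and in distinct columns. List the transversals
of all grids as $T_1,\ldots,T_m$. For $N\subseteq\widehat Z$ put
\[
\Delta(N)=\big(|N\cap T_1|-1,\ \ldots,\ |N\cap T_m|-1\big).
\]
We claim that $\Delta(N)=\boldsymbol{0}$ iff $N$ meets every grid in a
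line. A line meets each transversal of its grid exactly once. Conversely,
let $\Delta(N)=\boldsymbol{0}$. Each grid is the disjoint union of three
transversals, so it contains three points of $N$. No two of them lie on a
transversal, so any two share a row or a column. Hence the three points
form a line.

If $\Delta(N)=\boldsymbol{0}$, let $\vx(N)$ record for each $k$ whether
$N\cap Q_k$ is a row ($0$) or a column ($1$). Given up-sets $F(\vx)$ on
$Z$, let $\widehat F$ consist of all $N\subseteq\widehat Z$ such that
\begin{itemize}[noitemsep]
\item $\Delta(N)$ is lexicographically positive, or
\item $\Delta(N)=\boldsymbol{0}$ and $N\cap Z\in F(\vx(N))$.
\end{itemize}
Adding a grid point to $N$ strictly increases $\Delta(N)$ in the
lexicographic order. Adding a point of $Z$ changes neither $\Delta(N)$ nor
$\vx(N)$. So $\widehat F$ is an up-set.

Suppose that $(F_1(\vx),F_2(\vx),F_3(\vx))$ is balanced for every $\vx$.
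For a partition $(N_1,N_2,N_3)$ of $\widehat Z$ we have
$\Delta(N_1)+\Delta(N_2)+\Delta(N_3)=\boldsymbol{0}$. So either one of
these vectors is lexicographically positive and another is negative, or all
three are zero. In the latter case each grid is split into three disjoint,
hence parallel, lines, and so $\vx(N_1)=\vx(N_2)=\vx(N_3)$. In both cases
$N_i\in\widehat F_i$ holds for some $i$ but not for all $i$. Thus
$(\widehat F_1,\widehat F_2,\widehat F_3)$ is balanced.

Now let $(F_v(\vx))$ be a strong solution of $\net$. The operation
$F\mapsto\widehat F$ preserves inclusions and balanced triples, so
$(\widehat F_v)$ satisfies the triple constraints strongly. It clearly
satisfies the pins. The moves replace lines by lines, so they do not change
$\Delta$. When $\Delta=\boldsymbol{0}$, a move from (d) leaves the coded
assignment unchanged. A move from (c) changes it from some $\vx[\rho]$ to
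$\vx[\rho']$, and the corresponding step of $\net$ applies. Hence all moves
hold.
\end{proof}

Next we introduce auxiliary nodes. Each of them has a property that holds
in every solution. Each also has an \emph{intended value}, and the intended
values satisfy the auxiliary constraints strongly.

A node $v$ is made \emph{independent} of a bit $k$ by the step
$v[k\mapsto0]\subseteq v[k\mapsto1]$ and its converse. Let $D$ be a
function from $\{0,1\}^K$ to subsets of $Z$. An auxiliary node $v$
\emph{produces} $D$ if $D(\vx)\in F_v(\vx)$ for all $\vx$ in every
solution, and its intended value is $\up D(\vx)$. We write $\nd{D}$ for
such a node. A constant $D$ is produced by a node that is independent of
all bits and has one pin.

For a node $v$, the auxiliary node $v\dual$ comes with the constraints
\[
\Thin(v,v\dual,\nd{\emptyset}),\qquad\Thick(v,v\dual,o).
\]
Here $o$ is a new node that is independent of all bits and has the pin
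$\emptyset\notin F_o(\boldsymbol{0})$. The partitions
$(N,Z\setminus N,\emptyset)$ show that $F_{v\dual}(\vx)=F_v(\vx)\dual$ in
every solution. This is also the intended value of $v\dual$. The intended
value of $o$ is $(\up Z)\dual$. With these values both constraints hold,
and they hold strongly by Lemma~\ref{lem:principal}.

From now on, whenever we speak of computing a network, $Z$ is a set of
binary strings of a common length $l$. The set $Z$ and the pinned sets are
given by propositional formulas in $z_1,\ldots,z_l$.

\begin{lemma}[Circuits]
\label{lem:circuits}
Suppose that a Boolean circuit decides, for $\vx\in\{0,1\}^K$ and $z\in Z$,
whether $z\in D(\vx)$. From the circuit we can compute in polynomial time
auxiliary nodes and constraints, without moves, that produce $D$.
\end{lemma}

\begin{proof}
Suppose that $u$ and $v$ produce $D_1$ and $D_2$. We suppress the argument
$\vx$.

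A new node $g$ with the constraint $\Thick(u\dual,v\dual,g)$ produces
$D_1\cap D_2$. Indeed, the partition
$(Z\setminus D_1,D_1\setminus D_2,D_1\cap D_2)$ forces
$D_1\cap D_2\in F_g$. The intended values form a thick triple: if $N_1$
avoids $D_1$ and $N_2$ avoids $D_2$, then $N_3\supseteq D_1\cap D_2$.

If $D_1$ and $D_2$ are always disjoint, a new node $g$ with the constraint
$\Thin(u,v,g\dual)$ produces $D_1\cup D_2$. Indeed, the partition
$(D_1,D_2,Z\setminus(D_1\cup D_2))$ forces $D_1\cup D_2\in F_g$. The
intended values form a thin triple: if $N_1\supseteq D_1$ and
$N_2\supseteq D_2$, then $N_3$ avoids $D_1\cup D_2$. In both constructions
the intended values satisfy the constraint strongly, by
Lemma~\ref{lem:principal}.

We may assume that all gates are negations or conjunctions. For an input or
gate $h$, let $D_h(\vx)$ be the set of $z\in Z$ that make $h$ true. We
produce both $D_h$ and $Z\setminus D_h$, by induction. For an input $z_i$
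these sets are constant. For an input $x_k$ they are $\emptyset$ or $Z$,
according to the value of $x_k$. Each is produced by a node that is
independent of all other bits and has two pins. A negation exchanges the
two nodes. For $h=h_1\land h_2$ we have $D_h=D_{h_1}\cap D_{h_2}$, and
$Z\setminus D_h$ is the disjoint union of $Z\setminus D_{h_1}$ and
$D_{h_1}\cap(Z\setminus D_{h_2})$. Each gate needs a constant number of new
nodes.
\end{proof}

The last lemma of this section expresses a whole family of moves, one for
each $\vx$, by three triple constraints.

\begin{lemma}[Elimination of Moves]
\label{lem:moves}
Let $D(\vx),D'(\vx)\subseteq C(\vx)\subseteq Z$ for all $\vx$. Let $u$ and
$v$ be nodes, let $g$ be a new node, and consider the constraints
\[
\Thin(u,g\dual,\nd{C\setminus D}),\qquad
\Thick(g,g\dual,\nd{Z\setminus C}\dual),\qquad
\Thin(g,v\dual,\nd{D'}).
\]
In every solution, \eqref{eq:move} holds at every $\vx$. Conversely, any
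values of $u$ and $v$ that satisfy \eqref{eq:move} at every $\vx$ extend to
a strong solution of these constraints and their auxiliary constraints.
\end{lemma}

\begin{proof}
We fix $\vx$ and suppress it. Take a solution, and let
$N\subseteq Z\setminus C$ with $N\cup D\in F_u$. Put
$N'=Z\setminus(C\cup N)$. Apply the three constraints, in order, to the
partitions
\[
(N\cup D,\,N',\,C\setminus D),\qquad
(N,\,N',\,C),\qquad
(N,\,Z\setminus(N\cup D'),\,D').
\]
We obtain $N'\notin F_g\dual$, then $N\in F_g$, and finally
$N\cup D'\in F_v$.

For the converse let $F_g=\{N\mid(N\setminus C)\cup D\in F_u\}$, and give
the auxiliary nodes their intended values. Let $(N_1,N_2,N_3)$ be a
partition of $Z$.
\begin{itemize}
\item Let $N_1\in F_u$ and $N_3\supseteq C\setminus D$. Then
$N_1\subseteq(N_1\setminus C)\cup D$, so $N_1\in F_g$ and
$N_2\notin F_g\dual$.
\item Let $N_3\subseteq C$. Membership in $F_g$ does not depend on the
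points of $C$, so $N_1\in F_g$ or $N_2\in F_g\dual$.
\item Let $N_1\in F_g$ and $N_3\supseteq D'$. By \eqref{eq:move},
$(N_1\setminus C)\cup D'\in F_v$, so $N_2\notin F_v\dual$.
\end{itemize}
So the three constraints hold. By Lemma~\ref{lem:principal} they hold
strongly.
\end{proof}

\section{Complexity}
\label{sec:compl}

We begin with the upper bound. A signed model may involve irrational
numbers, but by Lemma~\ref{lem:generic} we never have to write them down.

\begin{theorem}
\label{thm:upper}
Let \CS be a decidable almost schematic constant specification. The finite
derivability problem for \PJCS belongs to \coNEE.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:signed} it suffices to decide in \NEE whether a formula
$A$ of length $n$ has a signed model.

\medskip\noindent\textbf{Algorithm:}\\
Using Theorem~\ref{thm:atoms}, compute the set $W$ of satisfiable atoms of
$A$. Guess a set $W^+\subseteq W$. For each subformula $P_{\geq s}\alpha$
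of $A$ guess a relation $\diamond\in\{<,=,>\}$. Check that the following
system, which has one condition of the last kind for each such subformula,
is solvable:
\[
y_w>0\ \ (w\in W^+),\qquad
\sum_{w\in W^+}y_w=1,\qquad
\sum_{w\in[\alpha]\cap W^+}y_w\ \diamond\ s .
\]
Let $L\subseteq\mathbb{Q}^{W^+}$ be spanned by the coefficient vectors of
the equations of the system. Compute
$R=\{U\subseteq W\mid 1_{U\cap W^+}\in L\}$, and guess
$\sigma:R\to\{-1,0,1\}$. Check \ref{S1} and \ref{S2}, treating $R$ as the
set of rational events and the subsets of $W\setminus W^+$ as the events of
measure zero. Declare $P_{\geq s}\alpha$ true if its relation is $>$, or if
its relation is $=$ and $\sigma([\alpha])\geq0$. Accept if all checks
succeed and $A$ comes out true.

\medskip\noindent\textbf{Correctness:}\\
Suppose that the algorithm accepts. The system has a rational solution. By
Lemma~\ref{lem:generic} it also has a solution $\mu$ whose rational events,
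once $\mu$ is extended by zero to $W$, are exactly the members of $R$.
Together with $\sigma$, this is a signed model of $A$.

Conversely, suppose that $A$ has a signed model. By
Theorem~\ref{thm:signed} it has one on $W$. Guess the support of its
measure and the relations that this measure satisfies. Then every member of
$R$ is a rational event, and the restriction of the sign function to $R$
leads to acceptance.

\medskip\noindent\textbf{Complexity Evaluation:}\\
We have $|W|\leq2^n$, so $W$ and the linear system can be handled in
exponential time. There are at most $2^{2^n}$ events and at most $3^{2^n}$
partitions, and each is handled in exponential time. The total time is
$2^{2^{O(n)}}$.
\end{proof}

For the lower bound we translate plain networks into formulas. We arrange
that the rational events, apart from worlds of measure zero, come from
three-element partitions that overlap in single events. Such pastings are
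known in quantum logic as Greechie diagrams~\cite{Gre71}.

\begin{lemma}
\label{lem:translate}
Let \CS be any constant specification. From a plain network $\net$ we can
compute in polynomial time a conjunction $A$ of formulas
$P_{\geq1/3}\alpha$ and $P_{<1/3}\alpha$, without justification terms, such
that:
\begin{enumerate}[label=(\arabic*)]
\item if $A$ has a signed model, then $\net$ has a solution;
\item if $\net$ has a strong solution, then $A$ has a signed model;
\item if $\net$ contains both $\Thin(v_1,v_2,v_3)$ and
$\Thick(v_1,v_2,v_3)$ for some nodes $v_1,v_2,v_3$, then $A$ has no model.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{slot} is a pair $e=(b,i)$, where $b$ is a triple constraint and
$i\in\{1,2,3\}$. We write $v(e)$ for the $i$-th node of $b$, and we call
$e$ thin or thick according to the form of $b$. We use the atomic
propositions $z_1,\ldots,z_l$ and $q$, a proposition $p_v$ for each node,
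two propositions $y_b,y'_b$ for each triple constraint, and a proposition
$r_e$ for each slot. The \emph{basic formulas} are the $p_v$ and the
following ones:
\begin{align*}
\pi_{b,1}&=y_b, &
\pi_{b,2}&=\lnot y_b\land y'_b, &
\pi_{b,3}&=\lnot y_b\land\lnot y'_b,\\
\delta_e&=\lnot p_{v(e)}\land\lnot\pi_e\land r_e, &
\eta_e&=\lnot p_{v(e)}\land\lnot\delta_e, &
\eta'_e&=\lnot\pi_e\land\lnot\delta_e .
\end{align*}
The \emph{blocks} are the triples
\[
(\pi_{b,1},\pi_{b,2},\pi_{b,3}),\qquad
(p_{v(e)},\delta_e,\eta_e),\qquad
(\pi_e,\delta_e,\eta'_e).
\]
Every truth assignment satisfies exactly one formula of each block.

Let $\zeta$ be the conjunction of $q$ with the formula that defines $Z$.
For a basic formula $\beta$ and a set $N\subseteq Z$ defined by a formula
$\nu$, put
\[
\beta^N=(\lnot\zeta\land\beta)\lor(\zeta\land\nu).
\]
The conjuncts of $A$ are:
\begin{itemize}
\item $P_{\geq1/3}\,p_v^D$ for each pin $D\in F_v$, and $P_{<1/3}\,p_v^D$
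for each pin $D\notin F_v$;
\item $P_{\geq1/3}\,\eta_e^\emptyset$ and $P_{<1/3}\,(\eta'_e)^\emptyset$
for each thin slot $e$;
\item $P_{<1/3}\,\eta_e^\emptyset$ and $P_{\geq1/3}\,(\eta'_e)^\emptyset$
for each thick slot $e$.
\end{itemize}

\medskip\noindent\textbf{Proof of (1).}
In a signed model of $A$ put $f(\beta,N)=\cmp([\beta^N],1/3)$. For a block
$(\beta_1,\beta_2,\beta_3)$ and a partition $(N_1,N_2,N_3)$ of $Z$, the
events $[\beta_i^{N_i}]$ partition the worlds. So the triple of the values
$f(\beta_i,N_i)$ is neutral, by Lemma~\ref{lem:cmp}(1). Let
$F_v=\{N\mid f(p_v,N)\geq0\}$. These families are up-sets by
Lemma~\ref{lem:cmp}(4), and they satisfy the pins.

Now apply neutrality to the two blocks that contain $\delta_e$, with the
partition $(N,Z\setminus N,\emptyset)$. We obtain:
\begin{align*}
e\text{ thin},\ N\in F_{v(e)}
&\ \Longrightarrow\ f(\delta_e,Z\setminus N)\leq0
\ \Longrightarrow\ f(\pi_e,N)=1,\\
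e\text{ thick},\ N\notin F_{v(e)}
&\ \Longrightarrow\ f(\delta_e,Z\setminus N)=1
\ \Longrightarrow\ f(\pi_e,N)=-1.
\end{align*}
A partition that violates a triple constraint $b$ would therefore give the
values $(1,1,1)$ or $(-1,-1,-1)$ on the block
$(\pi_{b,1},\pi_{b,2},\pi_{b,3})$. Neither triple is neutral. So $(F_v)$ is
a solution.

\medskip\noindent\textbf{Proof of (2).}
Let $\Omega$ be the set of truth assignments to all the $p_v$, $y_b$,
$y'_b$ and $r_e$. Let $\mu_0$ make these propositions independent, with
probabilities $\frac13$, $\frac13$, $\frac12$ and $\frac34$ respectively.
Then every basic formula has probability $\frac13$. We identify a basic
formula with the subset of $\Omega$ that it defines, and also with its
indicator function. Different basic formulas define different sets. Let $L$
be the rational span of the constant $1$ and the basic formulas.

\smallskip\noindent\emph{Claim 1. The $\{0,1\}$-valued functions in $L$ are
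$0$, $1$, the basic formulas and their complements.}

Write such a function as $h=g+\sum_e\lambda_e\delta_e$, where $g$ is a
linear combination of $1$, the $p_v$ and the $\pi_e$. Making all $r_e$
false shows that $g$ is $\{0,1\}$-valued. A sum of two non-constant
functions of disjoint sets of propositions takes at least three values. So
$g$ depends on at most one node or on at most one triple constraint. Hence
$g$ is $0$, some $p_v$, some $\pi_e$, or the complement of one of these. If
all $\lambda_e$ are zero, we are done.

Suppose that $\lambda_e,\lambda_{e'}\neq0$ for two different slots. We can
make $p_{v(e)}$, $\pi_e$, $p_{v(e')}$ and $\pi_{e'}$ false simultaneously.
Varying $r_e$ and $r_{e'}$ then changes $h$ by $0$, $\lambda_e$,
$\lambda_{e'}$ and $\lambda_e+\lambda_{e'}$. At least three of these
numbers are distinct, which is impossible.

So let $h=g+\lambda_e\delta_e$. Passing to $1-h$ if necessary, we may
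assume that $\lambda_e>0$. Then $\lambda_e=1$, and $g$ vanishes wherever
$p_{v(e)}$ and $\pi_e$ are both false. This leaves
$g\in\{0,p_{v(e)},\pi_e\}$, that is, $h\in\{\delta_e,1-\eta_e,1-\eta'_e\}$.
Claim~1 is proved.

\smallskip\noindent\emph{Claim 2. Three basic formulas that partition
$\Omega$ form a block, up to order.}

The only basic formulas that depend on $r_e$ are $\delta_e$,
$\eta_e=1-p_{v(e)}-\delta_e$ and $\eta'_e=1-\pi_e-\delta_e$. If one of them
occurs in the partition, its dependence on $r_e$ must cancel in the sum. So
$\delta_e$ occurs together with $\eta_e$ or with $\eta'_e$, and this
determines the third part. Otherwise all three parts are among the $p_v$
and the $\pi_e$. As they are pairwise disjoint, they are
$\pi_{b,1},\pi_{b,2},\pi_{b,3}$ for some $b$. Claim~2 is proved.

\smallskip
Let $(F_v)$ be a strong solution. For each triple constraint $b$ fix a
balanced triple $(G_{b,1},G_{b,2},G_{b,3})$ that witnesses it. Thus
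$F_{v(e)}\subseteq G_e$ for thin slots and $G_e\subseteq F_{v(e)}$ for
thick slots. We attach an up-set $H_\beta$ to every basic formula $\beta$.
Put $H_{p_v}=F_v$ and $H_{\pi_e}=G_e$, and define the others by the
following table.
\[
\begin{array}{l|ccc}
 & H_{\delta_e} & H_{\eta_e} & H_{\eta'_e}\\ \hline
e\text{ thin} & G_e\dual & \up\emptyset & (\up Z)\dual\\
e\text{ thick} & F_{v(e)}\dual & (\up Z)\dual & \up\emptyset
\end{array}
\]
For all up-sets $F\subseteq G$, the triples $(F,G\dual,\up\emptyset)$ and
$(G,G\dual,(\up Z)\dual)$ are balanced. Hence every block receives a
balanced triple.

Let $W$ be the disjoint union of $\Omega$ and $Z$. The evaluation of a
world in $\Omega$ extends that assignment and makes $q$ false. The
evaluation of a world $z\in Z$ makes $q$ true and assigns the digits of $z$
to $z_1,\ldots,z_l$. Then $[\beta^N]=\beta\cup N$. Let $\mu$ be a measure
with positive weights on $\Omega$, obtained from $\mu_0$ and $L$ by
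Lemma~\ref{lem:generic}, and extend it by $\mu(Z)=0$.

By Claim~1, the rational events are the sets $N$ and $\beta\cup N$, for
$N\subseteq Z$ and basic $\beta$, and the complements of these sets. The
four kinds have measure $0$, $\frac13$, $1$ and $\frac23$ respectively. We
define
\[
\sigma(N)=\begin{cases}0&\text{if }N=\emptyset,\\
1&\text{otherwise,}\end{cases}
\qquad
\sigma(\beta\cup N)=\begin{cases}1&\text{if }N\in H_\beta,\\
-1&\text{otherwise,}\end{cases}
\]
and we give complements the opposite sign. Condition \ref{S1} is clear. For
\ref{S2} consider a partition of $W$ into rational events. Up to order,
there are three possibilities for the measures of its parts.
\begin{itemize}
\item $(0,0,1)$. If the first two parts are empty, all signs are $0$.
Otherwise one of them has sign $1$ and the third part has sign $-1$.
\item $(0,\frac13,\frac23)$. Let the first two parts be $N'$ and
$\beta\cup N$. The third part has sign $-\sigma(\beta\cup N\cup N')$. If
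$N'=\emptyset$, the last two signs are opposite and non-zero. If
$N'\neq\emptyset$, the first sign is $1$. One of the other two is then
$-1$, because $H_\beta$ is an up-set.
\item $(\frac13,\frac13,\frac13)$. By Claim~2 the parts are
$\beta_i\cup N_i$ for a block $(\beta_1,\beta_2,\beta_3)$ and a partition
$(N_1,N_2,N_3)$ of $Z$. Both $1$ and $-1$ occur, because the block has
received a balanced triple.
\end{itemize}
So we have a signed model. It satisfies $P_{\geq1/3}\,\beta^N$ iff
$N\in H_\beta$, and hence it satisfies $A$.

\medskip\noindent\textbf{Proof of (3).}
In a model of $A$ put $m(\beta)=\mu([\beta^\emptyset])$. On every block the
values of $m$ add up to $\mu([\lnot\zeta])$. For a thin slot we have
$m(\eta_e)>m(\eta'_e)$, and so $m(p_{v(e)})<m(\pi_e)$. Therefore
$\Thin(v_1,v_2,v_3)$ gives $\sum_i m(p_{v_i})<\mu([\lnot\zeta])$. In the
same way $\Thick(v_1,v_2,v_3)$ gives the opposite strict inequality.
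\end{proof}

A \emph{domino system} is a finite set $T$ of tiles with two relations
$H,V\subseteq T^2$. A \emph{tiling} for a word $t_0\ldots t_{n-1}\in T^n$
is a map $\tau$ from the torus $(\mathbb{Z}/2^{2^n}\mathbb{Z})^2$ to $T$
such that $\tau(i,0)=t_i$ for $i<n$, and for all $i,j$:
\[
(\tau(i,j),\tau(i+1,j))\in H,\qquad(\tau(i,j),\tau(i,j+1))\in V.
\]
The next theorem is a standard consequence
of~\cite[Theorem~6.1.2]{BGG97}. It is used in this form in~\cite{Kaz08}.

\begin{theorem}
\label{thm:domino}
There is a domino system for which it is \NEE-complete to decide whether a
given word has a tiling.
\end{theorem}

We can now prove the lower bound. The proof applies Lemma~\ref{lem:bits}
twice, and gains one exponential each time.

\begin{theorem}
\label{thm:lower}
Let \CS be any constant specification. The finite derivability problem for
\PJCS is \coNEE-hard under polynomial-time many-one reductions. The
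reduction outputs only theorems of \PJCS that contain no justification
terms and no probability operator other than $P_{\geq1/3}$.
\end{theorem}

\begin{proof}
Fix the domino system of Theorem~\ref{thm:domino} and a word
$t_0\ldots t_{n-1}$, and put $m=2^n$. We define networks
$\net_0,\ldots,\net_4$, each of which simulates the previous one. The first
two have exponential size and are not written down by the reduction.

\medskip\noindent\textbf{The tiling as a network.}
Let $K_0=\{0,1\}\times\{0,\ldots,m-1\}$. We read an assignment to $K_0$ as
a position of the torus, with both coordinates in binary. The network
$\net_0$ is a $K_0$-network over $Z=\emptyset$. There are only two up-sets
on $\emptyset$, namely $\emptyset$ (false) and $\{\emptyset\}$ (true). A
triple is thin iff not all its components are true, and thick iff not all
of them are false. Every solution is strong.

For each tile $t$ we take three nodes $X_t$, $R_t$ and $U_t$. At every
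position we require the following:
\begin{itemize}[noitemsep]
\item exactly one $X_t$ is true;
\item $X_t$ and $R_{t'}$ are both true only if $(t,t')\in H$;
\item $X_t$ and $U_{t'}$ are both true only if $(t,t')\in V$.
\end{itemize}
This is a fixed propositional condition. With additional nodes it can be
written as a fixed set of clauses of three literals. The negation $\bar v$
of a node $v$ is defined by $\Thin(v,\bar v,\bar v)$ and
$\Thick(v,\bar v,\bar v)$. Each clause is then a $\Thick$ constraint.

For $0\leq k\leq m$, let $\rho_k$ set the $k$ lowest digits of the first
coordinate to $1$ and, if $k<m$, the next digit to $0$. Let $\rho'_k$ give
the same digits the opposite values. The pairs
$(\vx[\rho_k],\vx[\rho'_k])$ are exactly the pairs of a position and its
right neighbour on the torus. We add the steps
$X_t[\rho'_k]\subseteq R_t[\rho_k]$ for all $t$ and $k$. We add the
corresponding steps for $U_t$ and the second coordinate. Finally, we pin
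$X_{t_i}$ to be true at $(i,0)$, for $i<n$.

In any solution of $\net_0$ the nodes $X_t$ describe a tiling. Conversely,
a tiling gives a solution in which $R_t$ and $U_t$ describe the tiles of
the right and the upper neighbour.

\medskip\noindent\textbf{First compression.}
Let $\net_1=\widehat{\net_0}$. It simulates $\net_0$ by
Lemma~\ref{lem:bits}. Its ground set is $Z_1=K_0\times\{1,2,3\}^2$, which
we code in $\{0,1\}^{n+5}$. It has a constant number of nodes and of triple
constraints. The set $Z_1$ and the $n$ pinned sets are defined by formulas
of size polynomial in $n$.

The moves of $\net_1$ fall into a constant number of families. Within a
family the two nodes are fixed, and only one index varies. For the moves
that come from steps this index is a number $k\leq m$. For the other moves
it is an element of $K_0$. Let $K_1$ be a set of $n+1$ bits. Repeating
moves if necessary, we can write each family as
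\[
(u,v,C(\vx),D(\vx),D'(\vx)),\qquad\vx\in\{0,1\}^{K_1}.
\]
Whether a point of $Z_1$ lies in $C(\vx)$, $D(\vx)$ or $D'(\vx)$ is decided
by comparing its grid index with the index coded by $\vx$ and inspecting
its row and column. Circuits for these tests can be computed in time
polynomial in $n$.

We define a $K_1$-network $\net_2$ over $Z_1$. It has the nodes and triple
constraints of $\net_1$, and these nodes are made independent of all bits.
The pins of $\net_1$ are placed at $\vx=\boldsymbol{0}$. Each family of
moves is replaced by the constraints of Lemma~\ref{lem:moves}, where the
required sets are produced by Lemma~\ref{lem:circuits}. By these two
lemmata, $\net_2$ simulates $\net_1$. The network $\net_2$ has no moves,
and it can be computed in polynomial time.

\medskip\noindent\textbf{Second compression.}
Let $\net_3=\widehat{\net_2}$, which simulates $\net_2$. Its ground set
consists of $Z_1$ and $9(n+1)$ new points, and we code it in
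$\{0,1\}^{n+6}$. It has polynomially many constraints, and all sets that
occur in them are defined by formulas of polynomial size. Replace each of
its moves by the constraints of Lemma~\ref{lem:moves} for $K=\emptyset$.
Now every required set is produced by a single pin. Finally, add three new
nodes and both triple constraints on them. The values
$(\up\emptyset,\up\emptyset,\emptyset)$ satisfy these two constraints
strongly. The result is a plain network $\net_4$. It simulates $\net_3$,
and it can be computed in polynomial time.

\medskip\noindent\textbf{The formula.}
Let $A$ be the formula that Lemma~\ref{lem:translate} assigns to $\net_4$.
If there is a tiling, then $\net_0$ has a strong solution. Then so does
$\net_4$, and $A$ has a signed model. If $A$ has a signed model, then
$\net_4$ has a solution. Then so does $\net_0$, and there is a tiling. By
Theorem~\ref{thm:signed},
\[
\fin\lnot A\quad\Longleftrightarrow\quad
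t_0\ldots t_{n-1}\text{ has no tiling}.
\]
In either case $\lnot A$ is a theorem of \PJCS, by
Lemma~\ref{lem:translate}(3) and Theorem~\ref{thm:PJcompl}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result.

\begin{theorem}
\label{thm:main}
Let \CS be a decidable almost schematic constant specification. The finite
derivability problem for \PJCS is \coNEE-complete.
\end{theorem}

The length of a finite derivation is its number of symbols, including those
of the \JCS-derivations used by \ax{CE}. The following bound needs no
complexity-theoretic assumption.

\begin{corollary}
\label{cor:length}
Let \CS be a decidable constant specification. There are an $\varepsilon>0$
and infinitely many finitely derivable formulas whose finite derivations
all have length greater than $2^{2^{n^\varepsilon}}$, where $n$ is the
length of the formula.
\end{corollary}

\begin{proof}
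Let $S$ be the set of (padded) codes $x$ of nondeterministic Turing
machines that do not accept $x$ within $2^{2^{2|x|}}$ steps. Then
$S\in\coNEE$. No nondeterministic machine accepts $S$ in time
$2^{O(2^{|x|})}$, since it would err on a sufficiently long code of itself.
Theorem~\ref{thm:lower} gives a reduction $x\mapsto B_x$ from $S$ to finite
derivability. For some $k$, the length of $B_x$ is at most $|x|^k$ for all
long $x$. Suppose that the claim fails for $\varepsilon=1/k$. Then for all
long $x\in S$ the formula $B_x$ has a finite derivation of length at most
$2^{2^{|x|}}$. Finite derivations can be checked in polynomial time. So, by
guessing one, we could accept $S$ in time $2^{O(2^{|x|})}$, a
contradiction.
\end{proof}

\section{Final Remarks and Conclusion}
\label{sec:concl}

For a decidable almost schematic constant specification, derivability in
\PJCS is in $\Pi^p_2$~\cite{Kok16}. By Theorem~\ref{thm:layer}, every
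theorem can be derived with one layer of applications of \ax{ST}. By
Theorem~\ref{thm:main}, deciding whether this layer can be avoided is
\coNEE-complete. By the time hierarchy theorem it therefore cannot be
decided in exponential time. The infinitary rule was introduced to handle
infinite sets of hypotheses, but the low complexity of the theorems of \PJ
depends on it as well.

We used the base logic only through its completeness, its classical
connectives, the existence of evaluations with prescribed truth values, and
Theorem~\ref{thm:atoms}. So the same proofs work with classical
propositional logic in place of \J. This gives the probabilistic part of
\LPPTwo. There derivability is $\mathit{coNP}$-complete~\cite{FHM90,ORM09},
while finite derivability is again \coNEE-complete.

Two questions remain open. The first is whether the bound of
Corollary~\ref{cor:length} is close to optimal, or whether some formulas
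need finite derivations of triply exponential length. The second is the
exact complexity of finite derivability in the iterated logic \PPJ
(see~\cite{Kok18}), where probability operators may be nested and may occur
under justification terms.

\end{document}
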